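# Learning When to Stop Without a Guide: The Price of Self-Collected Rollouts in Selective Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective imitation learning (Goel, Pei and Wang, 2026) produces a stopping rule that is reliable under arbitrary dynamics shift, provided the expert has already been recorded in the test environment. We ask what happens when the learner is the first to go there. It must collect its own test rollouts without feedback, and it can see a state only by acting at the previous one.

For finite deterministic classes, we determine up to universal constants the minimax number of these rollouts in which the learner departs from the expert. With $m$ demonstrations, $n$ rollouts, stopping rate $\alpha$ and test risk $\epsilon$, over a wide range of parameters, this number is
$$
\Theta\!\left(\frac{\log|\Pi|}{\log S}\;T^{-1/(H-1)}\right),\qquad S=\frac{\alpha\epsilon m}{\log|\Pi|},\qquad T=\frac{\epsilon n\log(1+\alpha m/n)}{\log|\Pi|}.
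$$
A learner allowed $O(\log|\Pi|)$ unsafe rollouts therefore needs no recordings and remains horizon-free. A learner allowed none needs a sample that is exponential in the horizon $H$ or polynomial in $|\Pi|$. For general stationary classes, learning with no unsafe rollout needs no test data if the star number is finite, and exponentially many rollouts otherwise.

## 1 Introduction

A policy trained in one environment and deployed in another will meet states about which its demonstrations say little. Goel, Pei and Wang (2026) address this by letting the policy stop. Their algorithm, SeqRejectron, receives labeled demonstrations from a training environment $M$ and state-only recordings of the same expert in a test environment $N$. It returns a policy that seldom stops in $M$ and seldom errs before stopping in $N$. Its sample complexity does not grow with the horizon.

The recordings mean that the expert has already operated in $N$. This fails for a robot trained in simulation and switched on for the first time, or for a vehicle sent to an unvisited site. The evident substitute is to let the learner make its own recordings.

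In single-step classification this substitute is free, since the learner can look at a test point and abstain. In a sequential problem, stopping also ends the recording. To learn where to stop at step $h+1$, the learner has to act at step $h$, where it may not yet know whether acting is safe. This raises our question: *how many unsafe episodes does it take to learn when to stop?*

### 1.1 Our approach and results

We replace the recordings with $n$ *trials* in $N$. The learner may abort a trial at any step, and it never observes costs or expert actions there. A trial is *unsafe* if the learner takes an action the expert would not have taken.

**A learner that certifies itself (Section 3).** We combine a weighted vote of validator policies with a random abort schedule. From $O(\log|\Pi|/(\alpha\epsilon))$ demonstrations and $O(\log|\Pi|/\epsilon)$ trials, it achieves stopping rate $\alpha$ and risk $\epsilon$ with $O(\log|\Pi|)$ unsafe trials, all in expectation. For comparison, SeqRejectron uses $\tilde O(\log|\Pi|/\epsilon^2)$ expert recordings for its high-probability guarantee. With more data, our number of unsafe trials falls at the rate displayed in the abstract.

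**A matching lower bound (Section 4).** That rate is optimal simultaneously in $m,n,\alpha,\epsilon,H$ and $|\Pi|$. Once $H\ge\log T$, the price is $\Theta(\log|\Pi|/\log S)$, so extra data helps only logarithmically. The value of expert recordings has a threshold at order $\log|\Pi|/(\epsilon\log S)$. Above it the price is zero, and below it the recordings save at most a constant factor.

**Infinite classes (Section 5).** Every stationary class of infinite star number requires exponentially many trials if none may be unsafe, regardless of the number of demonstrations. This includes linear threshold policies in the plane. Classes of finite star number require no trials.

### 1.2 Related work

Three lines of work bear on the question. The first is PQ learning (Goldwasser et al., 2020; Kalai and Kanade, 2021; Klivans et al., 2026) and its sequential version by Goel, Pei and Wang (2026). We take the model, validator policies and prefix coupling from the latter. In these works the unlabeled test data are supplied to the learner.

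The second is online learning with abstention or restricted feedback (Helmbold, Littlestone and Long, 2000; Sayedi, Zadimoghaddam and Blum, 2010; Goel et al., 2023; Montasser, 2026). There, abstaining does not prevent the next instance from arriving. Our update raises the weight of policies whose objection was overruled. This idea comes from the deterministic apple-tasting algorithm of Chase and Mehalel (2024), and it is close to the no-regret validator game of Goel, Pei and Wang. The new algorithmic ingredient is the joint choice of a multiplier and an abort probability at each depth.

The third is safe exploration with a source of safety information, such as a labeling oracle (Bennett, Misra and Kallus, 2023) or a mentor (Plaut et al., 2025). Our learner has neither in the test environment. To our knowledge, the safety cost of acquiring *unlabeled* test data has not been studied.

## 2 Problem Formulation

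**Markov decision processes.** The environments $M$ and $N$ share countable state and action spaces and a horizon $H\ge2$. Their initial distributions and transition kernels are unknown and arbitrary. The expert $\pi^\star$ belongs to a known class $\Pi$ of deterministic, possibly nonstationary policies. Until Section 5, $3\le|\Pi|<\infty$ and $L:=\log|\Pi|$. Logarithms are natural.

**Stopping times.** A selective policy $(\pi,\tau)$ acts at steps $h<\tau$. It observes $s_\tau$ and stops there without acting, with $\tau=H+1$ meaning that it finishes.

### 2.1 Problem statement

**Definition 1 (Stopping rate and risk).** Let
$$
\alpha_M(\pi,\tau):=\Pr_{M,\pi}[\tau\le H],\qquad \mathrm{Risk}_N(\pi,\tau):=\Pr_{N,\pi}\big[\exists h<\tau:\ a_h\ne\pi_h^\star(s_h)\big].
$$

Suppose trajectory costs lie in $[0,C_{\max}]$. Coupling the learner and expert until their first disagreement bounds both the stopped and the switched regret of Goel, Pei and Wang by $C_{\max}\mathrm{Risk}_N$.

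**Problem 1 (Selective imitation from self-collected rollouts).** The learner receives $m$ labeled rollouts of $\pi^\star$ in $M$. It then runs at most $n$ adaptive trials in $N$. At each step of a trial it sees the state and either acts or ends the trial. It receives no other feedback. Finally, it outputs a selective policy. For $\alpha,\epsilon\in(0,1)$, the learner is *valid* if on every instance $(M,N,\pi^\star)$ it satisfies:

- **Completeness:** $\mathbb E[\alpha_M]\le\alpha$.
- **Soundness:** $\mathbb E[\mathrm{Risk}_N]\le\epsilon$.

Let $D$ be the number of trials containing an action $a_h\neq\pi_h^\star(s_h)$. The goal is to be valid while keeping $D$ small.

Our bounds use three quantities:
$$
S:=\frac{\alpha\epsilon m}{L},\qquad T:=\frac{\epsilon n}{L}\log\Big(1+\frac{\alpha m}{n}\Big),\qquad \Psi:=\frac{L}{\log S}\,T^{-1/(H-1)}.
$$
Here $S$ is the surplus of demonstrations over $L/(\alpha\epsilon)$, and $T$ is the joint surplus of demonstrations and trials. We always have $T\le S$. The quantity $T$ increases in both $m$ and $n$, and $T\ge S\log2$ when $n\ge\alpha m$.

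## 3 Selective Execution from Self-Collected Rollouts

Let $V$ be the set of policies consistent with the demonstrations, and fix a base policy $\pi_0\in V$. Along a state sequence, let $d_\pi$ be the first step at which $\pi$ disagrees with $\pi_0$, or $H+1$ if there is none. Write $d^\star:=d_{\pi^\star}$.

### 3.1 First attempt: Blind or fully cautious trials

One option is to run $\pi_0$ to the end of every trial and treat the results as recordings. Every trial may then be unsafe.

The opposite option is to stop as soon as any policy in $V$ objects. This is always safe, but it reveals nothing beyond the first objection. When $V$ is large, some policy may object at the first state of almost every trajectory, even in $M$.

The learner must therefore overrule some objections. We arrange that each overruled objection by the expert makes progress, and that few of them are followed by an action.

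### 3.2 Weighted validators and an abort schedule

**Definition 2 (Weighted stopping time).** For a distribution $p$ on $V$ and a threshold $\lambda>0$, let
$$
\tau_p:=\min\Big(\big\{h\le H:\ p(\{\pi:d_\pi\le h\})>\lambda\big\}\cup\{H+1\}\Big).
$$

Completeness holds however the weights are chosen.

**Lemma 3.1.** $\mathbb E\big[\sup_p\alpha_M(\pi_0,\tau_p)\big]\le 4L/(\lambda m)$.

When a policy is overruled at depth $h$, we multiply its weight by $B_h$. We let a trial reach depth $h$ with probability at most $u_h=B_1/B_h$, which keeps the total weight under control. Deep states are thus seen rarely, and each sighting counts for more.

### 3.3 Algorithm and guarantees

> **Algorithm 1: Selective imitation from self-collected rollouts**
>
> 1. If $n>\alpha m$, replace $n$ by $\lfloor\alpha m\rfloor$ and recompute $T$.
> 2. Set $\lambda=\dfrac{4L}{\alpha m}$, $\ \kappa=\dfrac{e\,(14/T)^{1/(H-1)}}{\log(S/5)}$ and $B_1=\dfrac{e\alpha m}{n}$.
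> 3. Set $B_{h+1}=B_h/\min\{1,\kappa\log B_h\}$ for $h<H$. Set $u_h=B_1/B_h$ for $h\le H$, and $u_{H+1}=0$.
> 4. Give every $\pi\in V$ weight $1$. For $t=1,\dots,n$:
>    - Let $p_t$ be the normalized weights. Draw $J_t\in[H]$ independently, with $\Pr[J_t\ge h]=u_h$.
>    - Run $\pi_0$ in $N$ and stop at step $\min\{\tau_{p_t},J_t\}$.
>    - For each $\pi$ with $d_\pi<\tau_{p_t}$ and $d_\pi\le J_t$, multiply its weight by $B_{d_\pi}$.
> 5. Return $(\pi_0,\tau_{p_t})$ for a uniformly random $t\in[n]$.

The update depends only on states observed during the trial.

**Theorem 3.2 (Upper bound).** If $T\ge42$, Algorithm 1 is valid, and on every instance
$$
\mathbb E[D]\le\frac{66\,L}{\log S}\Big(\frac{42}{T}\Big)^{1/(H-1)}=O(\Psi).
$$

*Proof sketch.* The expected logarithm of the total weight is $O(L)$. Each time the expert is overruled at depth $h$, its log-weight gains $\log B_h$. The learner goes on to act there with probability at most $\kappa\log B_h$. Hence $\mathbb E[D]=O(\kappa L)$. The value of $\kappa$ lets just enough trials reach depth $H$ to make the output sound. Appendix A gives the proof. ∎

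**Corollary 3.3 (Horizon-free learning without recordings).** With $m\ge61L/(\alpha\epsilon)$ and $n\ge61L/\epsilon$, Algorithm 1 is valid and $\mathbb E[D]\le17L$ for every $H$.

The same analysis shows how many recordings make trials unnecessary.

**Proposition 3.4.** If $S\ge240$, a learner given $v\ge84L/(\epsilon\log S)$ state-only expert rollouts from $N$ can be valid without running any trial.

## 4 A Matching Lower Bound

The hard class consists of policies that each read one binary feature of the state. The learner is unrestricted: its trials and its output may be randomized, history-dependent and improper.

**Theorem 4.1 (Lower bound).** There are universal constants $c>0$ and $K_0$ such that, for each $K\ge K_0$, some stationary class of $K$ policies with two actions has the following property. Suppose
$$
\alpha\le\tfrac18,\qquad \epsilon\le c,\qquad T\ge2,\qquad m\le\sqrt K,\qquad n\le\exp(K^{1/8}).
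$$
Then every valid learner satisfies
$$
\sup_{M,N,\pi^\star}\mathbb E[D]\ge c\,\Psi
\qquad\text{and}\qquad
\sup_{M,N,\pi^\star}\Pr[D\ge1]\ge c\min\{1,\Psi\}.
$$
This remains true if the learner also receives $v\le cL/(\epsilon\log S)$ state-only expert rollouts from $N$. It also remains true if soundness is weakened to expected stopped regret at most $\epsilon$ for every cost with $C_{\max}=1$.

*Proof sketch.* The expert's feature is never on in $M$. In $N$, it is on at step $h$ with a probability $r_h$ that grows geometrically, with ratio $\rho\asymp T^{1/(H-1)}$. At the first step the feature is too rare to detect among the others. At the last step it is too common to ignore.

A valid learner must therefore gather $\Omega(L)$ nats of information about it. A visit to step $h+1$ yields $O(r_{h+1}\log S)$ nats. Until the feature is nearly located, the action required for that visit is wrong with probability $\Omega(r_h)$. Each nat thus costs $\Omega(1/(\rho\log S))$ unsafe trials, at whatever depth it is obtained. Appendix B gives the proof. ∎

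Theorems 3.2 and 4.1 identify the minimax price as $\Theta(\Psi)$ throughout their common range. Some restriction on $m$ is necessary, because Theorem 5.1(a) makes the price zero once $m\ge K/\alpha$.

**Corollary 4.2 (Avoiding every unsafe trial).** In the setting of Theorem 4.1, suppose a valid learner has $\Pr[D\ge1]\le\delta<c$ on every instance. Then
$$
m\ge\frac{L}{\alpha\epsilon}\Big(\frac c\delta\Big)^{H-1}
\qquad\text{and}\qquad
n\ge\frac1\epsilon\Big(\frac c\delta\Big)^{H-1}.
$$

*Proof.* The theorem gives $c\Psi\le\delta$. Since $\log S\le L$, we get $T\ge(c/\delta)^{H-1}$. Now use $T\le S$ and $T\le\epsilon n$, the latter because $\log(1+m)\le L$. ∎

## 5 Extending to Infinite Policy Classes

The exponential cost is not special to the class above. Let $\Pi$ be any class of stationary deterministic policies. Its *star number* $\mathfrak s$ (Hanneke and Yang, 2015) is the supremum of those $k$ for which there are states $x_1,\dots,x_k$ and policies $\pi^0,\dots,\pi^k\in\Pi$ with
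$$
\pi^i(x_j)\ne\pi^0(x_j)\iff i=j\qquad(i,j\in[k]).
$$

**Theorem 5.1.**

(a) If $m\ge\mathfrak s/\alpha$, there is a valid learner with zero risk that runs no trial.

(b) Let $\alpha,\epsilon\le1/12$ and $n\ge1$. If a valid learner has $\Pr[D\ge1]\le\delta$ on every instance, then
$$
\delta+\frac{mH}{\mathfrak s}\ \ge\ \frac14\,(4n)^{-1/(H-1)}.
$$
In particular, if $\mathfrak s=\infty$, then $n\ge\frac14(4\delta)^{-(H-1)}$ for every $m$.

Part (a) is the classical disagreement-region argument (El-Yaniv and Wiener, 2010; Hanneke, 2016), applied to trajectories. Part (b) is the new direction. Both are proved in Appendix C.

**Comparison with expert recordings.** Intervals on the line and halfplanes have infinite star number and constant VC dimension. Given recordings, $\mathrm{poly}(H)$ samples suffice for these classes, by the stepwise reduction of Goel, Pei and Wang (2026, Section 3.1) and the VC guarantee of Goldwasser et al. (2020). Without recordings, avoiding unsafe trials with probability $7/8$ takes at least $2^{H-3}$ trials.

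## 6 Conclusion

Expert recordings spare a selective imitator the risk of collecting its own test data, and we have determined the size of that risk. About $\log|\Pi|/\log S$ unsafe trials replace the recordings at any horizon. Reducing this number by a large constant factor requires a data surplus exponential in $H$.

Our results concern realizable deterministic experts. The upper bound holds in expectation, and Algorithm 1 enumerates the version space. The price for stochastic or misspecified experts, and an oracle-efficient implementation, remain open.

## A Proofs from the Upper Bound Section

### A.1 Proof of Lemma 3.1

Let $\mathrm{err}(\pi)$ be the probability that $\pi$ disagrees with $\pi^\star$ somewhere on an expert trajectory in $M$. Let $\gamma:=\max_{\pi\in V}\mathrm{err}(\pi)$. A union bound gives $\Pr[\gamma>x]\le|\Pi|e^{-mx}$, so $\mathbb E\gamma\le(L+1)/m\le2L/m$.

A state sequence on which $\pi$, $\pi_0$ and $\pi^\star$ all agree has the same probability under $\pi_0$ as under $\pi^\star$. Thus $\Pr_{M,\pi_0}[d_\pi\le H]\le2\gamma$ for every $\pi\in V$. By Markov's inequality, for every $p$,
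$$
\alpha_M(\pi_0,\tau_p)=\Pr_{M,\pi_0}\big[p(\{\pi:d_\pi\le H\})>\lambda\big]\le2\gamma/\lambda.
$$
Take the supremum over $p$ and then the expectation. ∎

### A.2 Supporting lemmas

In this subsection $n\le\alpha m$, so $B_h\ge e$ for all $h$. For the analysis, extend trial $t$ to a full rollout $\omega_t$ of $\pi_0$ in $N$. Given $\pi_0$, this rollout is independent of $J_t$ and of the past. Define
$$
R_h:=\sum_{t=1}^n\Pr\big[d^\star(\omega_t)=h<\tau_{p_t}(\omega_t)\big].
$$
Trial $t$ is unsafe exactly when $d^\star<\min\{\tau_{p_t},J_t\}$. Therefore
$$
\mathbb E[\mathrm{Risk}_N]=\frac1n\sum_{h=1}^HR_h,\qquad \mathbb E[D]=\sum_{h=1}^HR_hu_{h+1}.\tag{1}
$$

**Lemma A.1 (Potential bound).** $\sum_{h=1}^HR_hu_h\log B_h\le12L$.

*Proof.* Let $W_t$ be the total weight before trial $t$. Condition on the past and on $\omega_t$, and average over $J_t$. Since $u_hB_h=B_1$,
$$
\mathbb E_{J_t}\Big[\frac{W_{t+1}}{W_t}-1\Big]\le\sum_{\pi:\,d_\pi<\tau_{p_t}}p_t(\pi)\,u_{d_\pi}B_{d_\pi}
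=B_1\,p_t(\{\pi:d_\pi<\tau_{p_t}\})\le B_1\lambda.
$$
The last inequality follows from the definition of $\tau_{p_t}$. Using $\log x\le x-1$,
$$
\mathbb E\log W_{n+1}\le L+nB_1\lambda=(1+4e)L\le12L.
$$
The expert belongs to $V$, and its final weight is at most $W_{n+1}$. Its expected final log-weight is exactly $\sum_hR_hu_h\log B_h$. ∎

**Lemma A.2 (Growth of the schedule).** Let $b_h:=B_h/\log B_h$. If $T\ge14$, then $b_H\le S/5$.

*Proof.* Put $\nu=\alpha m/n\ge1$. Then $S/T=\nu/\log(1+\nu)$ and $\log B_1=\log(e\nu)\ge\log(1+\nu)$. Hence $b_1\le eS/T<S/5$.

The ratios $B_{h+1}/B_h$ are at least $1$ and nonincreasing in $h$. So there is $j\le H$ such that $B_1<\dots<B_j=\dots=B_H$, and $\log B_h$ is concave in $h$. If $j=1$, we are done.

Otherwise, for $h<j$ we have $B_{h+1}=b_h/\kappa$, and so $b_{h+1}=b_h/(\kappa\log B_{h+1})$. Concavity gives $\log B_h\ge\frac{h-1}{j-1}\log B_j$ for $h\le j$. Using $k!\ge(k/e)^k$,
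$$
b_j=b_1\prod_{h=2}^j\frac1{\kappa\log B_h}\le b_1\Big(\frac e{\kappa\log B_j}\Big)^{j-1}.
$$
Suppose $b_j>S/5$. Then $\log B_j>\log(S/5)$, so the expression in parentheses is at most $(T/14)^{1/(H-1)}$. This gives $b_j\le b_1T/14\le eS/14<S/5$, a contradiction. ∎

### A.3 Proof of Theorem 3.2 and Corollary 3.3

Let $T'$ be the value of $T$ after line 1. If that line changes $n$, then $T'\ge(S/2)\log2\ge T/3$. In all cases $T'\ge T/3\ge14$, so both lemmas apply.

**Step 1 (Completeness).** This is Lemma 3.1 with $\lambda=4L/(\alpha m)$.

**Step 2 (Soundness).** The function $x/\log x$ increases on $[e,\infty)$. By Lemma A.2, $u_h\log B_h=B_1/b_h\ge5B_1/S$ for all $h$. Equation (1) and Lemma A.1 give
$$
\mathbb E[\mathrm{Risk}_N]\le\frac{12LS}{5nB_1}=\frac{12}{5e}\,\epsilon\le\epsilon.
$$

**Step 3 (Unsafe trials).** By construction, $u_{h+1}\le\kappa u_h\log B_h$. Equation (1) and Lemma A.1 give $\mathbb E[D]\le12\kappa L$. Since $S\ge25$, we have $\log(S/5)\ge\frac12\log S$. The claimed bound follows from $14/T'\le42/T$ and $24e<66$.

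Under the hypotheses of the corollary, $S\ge61$ and $T\ge61\log2>42$. Finally, $66/\log61<17$. ∎

### A.4 Proof of Proposition 3.4

Run Algorithm 1 with $n=v$, with the recordings in place of the $\omega_t$, and with $B_h=B_1$ for all $h$. Then $J_t=H$.

The proof of Lemma A.1 does not depend on the law of $\omega_t$. The event $\{d^\star=h<\tau_p\}$ is determined by $s_{1:h}$, and on it $\pi_0$ and $\pi^\star$ agree before step $h$. It therefore has the same probability under both policies, so the risk identity in (1) still holds.

If $T\ge42$, then $b_H=b_1\le S/5$, and Steps 1 and 2 apply unchanged. With $x=\epsilon v/L$, we have $T=x\log(1+S/x)$, which increases in $x$. At $x=84/\log S$, the assumption $S\ge240$ gives $S/x\ge\sqrt S$. Hence $T\ge42$. ∎

## B Proofs from the Lower Bound Section

Throughout, $c\le10^{-6}$ and $K$ exceeds a sufficiently large universal constant.

### B.1 The instances

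Set $\theta=1/2000$ and
$$
H_0=\min\{H,\,1+\lfloor\log_2T\rfloor\},\qquad
\beta=\frac{\theta\epsilon}{SH_0},\qquad
r_1=\frac{\theta\epsilon}{TH_0},\qquad
\bar r=50\epsilon.
$$
Let $\rho=(\bar r/r_1)^{1/(H_0-1)}$, $\ r_h=r_1\rho^{h-1}$ and $\ell=\log(\bar r/\beta)$. Then $H_0\ge2$, $\ \beta\le r_1\le\dots\le r_{H_0}=\bar r$, and
$$
2\le\rho\le8\cdot10^5\,T^{1/(H-1)},\qquad \sum_{h\le H_0}r_h\le2\bar r,\qquad \ell\le19\log S\le\tfrac{19}2L.\tag{2}
$$
To check (2), note that $\rho^{H_0-1}=10^5TH_0$ and $T\ge2^{H_0-1}$. If $H_0<H$, then $T<2^{H_0}$, so $T^{1/(H_0-1)}\le4$. Also $\ell=\log(10^5SH_0)$ and $2\le H_0\le S\le\sqrt K$.

The state space is $\{0,1\}^K\cup\{\bot\}$. Policy $\pi^i$ plays coordinate $s(i)$ at $s$ and plays $0$ at $\bot$. In instance $i$, the expert is $\pi^i$ and the dynamics ignore actions.

- In $N_i$, the states at steps $h\le H_0$ are independent and have independent coordinates. Coordinate $i$ is $\mathrm{Ber}(r_h)$ and the others are $\mathrm{Ber}(\beta)$. Later states are $\bot$.
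- In $M_i$, the whole trajectory is $\bot$ with probability $1-8\alpha$. Otherwise it is drawn as in $N_i$, except that coordinate $i$ is always $0$.

Draw $I$ uniformly from $[K]$. It suffices to prove both bounds on average over $I$.

Append one deployment of the output policy in $N_I$ as episode $n+1$. List the states observed at steps at most $H_0$, across all $n+1$ episodes, as $z_1,z_2,\dots$. Let $h_t$ be the step at which $z_t$ is seen, and let $a_t$ be the action taken there, if any.

Let $\mathcal F_0$ contain the demonstrations, the recordings and all of the learner's randomness. Let $\mathcal F_t$ also contain $z_1,\dots,z_t$. Then $h_t$, and whether $z_t$ exists, are determined by $\mathcal F_{t-1}$. The decision at $z_t$ is determined by $\mathcal F_t$. Sums over $t$ range over observations that exist. In this appendix, $p_t$ denotes the posterior of $I$ given $\mathcal F_t$.

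### B.2 Every action is risky while the posterior is spread out

Set $\mu=K^{-3/4}$. We run the argument with two choices of a decreasing sequence of $\mathcal F_t$-measurable sets $\Lambda_t$.

- **Variant 1**, used for $\mathbb E[D]$: $\Lambda_t=\{i:\ p_u(i)\le\mu\text{ for all }0\le u\le t\}$.
- **Variant 2**, used for $\Pr[D\ge1]$: we also remove every $i$ such that $a_u\ne z_u(i)$ for some trial action at a time $u\le t$.

In either variant, let $\sigma$ be the first $t\ge0$ with $p_t(\Lambda_t)<1/2$, or $\infty$ if there is none.

**Lemma B.1.** There are events $G_t\in\mathcal F_t$ with $\sum_t\Pr[t\le\sigma,\ G_t^c]\le1/K$ such that, on $\{t<\sigma\}\cap G_t$,
$$
p_t\{i\in\Lambda_{t-1}:z_t(i)=1\}\ge r_{h_t}/8,\qquad
p_t\{i\in\Lambda_{t-1}:z_t(i)=0\}\ge1/8.
$$

*Proof.* On $\{t\le\sigma\}$, let $q$ be $p_{t-1}$ conditioned on $\Lambda_{t-1}$. Its atoms are at most $2\mu$. Put $x=\sum_iq(i)z_t(i)$, and let $G_t$ be the event $\beta/2\le x\le3\beta/2$.

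For large $K$ we have $H_0\le L$, so $\beta=\theta L/(\alpha mH_0)\ge\theta/\sqrt K$. Thus $\beta/\mu\ge\theta K^{1/4}$. Redrawing coordinate $I$ as $\mathrm{Ber}(\beta)$ changes $x$ by at most $2\mu\le\beta/4$. After this change, given $\mathcal F_{t-1}$ and $I$, the sum has mean $\beta$ and independent terms in $[0,2\mu]$. The multiplicative Chernoff bound gives
$$
\Pr[t\le\sigma,\ G_t^c]\le2\exp\big(-\theta K^{1/4}/96\big).
$$
There are at most $(n+1)H_0$ observations and $n\le\exp(K^{1/8})$. So these probabilities sum to at most $1/K$ for large $K$.

Write $r=r_{h_t}$. By Bayes' rule, the posterior masses of the two sets in the statement are proportional to
$$
A_1=\frac{rx}\beta,\qquad A_0=\frac{(1-r)(1-x)}{1-\beta}.
$$
On $G_t$ we have $A_1\ge r/2$, $A_0\ge1/2$ and $A_0+A_1\le2$. The two sets therefore carry fractions at least $r/4$ and $1/4$ of $p_t(\Lambda_{t-1})$. If $t<\sigma$, then $p_t(\Lambda_{t-1})\ge p_t(\Lambda_t)\ge1/2$. ∎

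### B.3 Proof of Theorem 4.1

**Step 1 (Validity forces $\Pr[\sigma<\infty]\ge1/2$).** By completeness, the output stops with probability at most $1/8$ on a trajectory of $M_I$ conditioned not to start at $\bot$. This conditional law is within total variation $2\bar r\le1/8$ of the law in $N_I$. So the deployed policy acts at step $H_0$ in $N_I$ with probability at least $3/4$.

Suppose $\Pr[\sigma=\infty]>1/2$. Then with probability at least $1/4-1/K\ge1/5$, that action occurs at a time $t<\sigma$ at which $G_t$ holds. By Lemma B.1, either action at such a time is wrong with conditional probability at least $\bar r/8$. The deployed policy thus errs at step $H_0$ with probability at least $\bar r/40>\epsilon$, contradicting soundness.

This error probability equals the expected stopped regret for the cost that charges $1$ for a wrong action at step $H_0$ and nothing elsewhere. We make no other use of soundness.

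**Step 2 (Reaching $\sigma$ requires information).** By Step 1 and the definition of $\sigma$,
$$
\Pr[\sigma<\infty,\ I\notin\Lambda_\sigma]\ge1/4.
$$
Let $A$ be the event that $p_u(I)>\mu$ for some $u\le\sigma$. In Variant 1, $\Pr[A]\ge1/4$. In Variant 2, $\Pr[A]+\Pr[D\ge1]\ge1/4$, and if $\Pr[D\ge1]\ge1/8$ its claim is already proved. So assume $\Pr[A]\ge1/8$ in both variants.

Let $Z$ be the transcript stopped at $\sigma$. For each fixed $i$, the process $p_u(i)$ is a nonnegative martingale with mean $1/K$. By Doob's inequality, it ever exceeds $\mu$ with probability at most $K^{-1/4}$. Hence $A$ has probability at most $K^{-1/4}$ under the product of the marginals of $I$ and $Z$. Applying data processing to the indicator of $A$ bounds the mutual information:
$$
\mathsf I(I;Z)\ge\Pr[A]\log K^{1/4}-\log2\ge L/40.\tag{3}
$$

**Step 3 (Much of the information comes from acting).** Let $P_i$ be the law of $Z$ in instance $i$. Let $P_0$ be its law when every coordinate of every state other than $\bot$ is $\mathrm{Ber}(\beta)$, in both environments, and every label is $0$. Then
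$$
\mathsf I(I;Z)\le\frac1K\sum_i\mathrm{KL}(P_i\|P_0).
$$
Expand the right side by the chain rule, using $\mathrm{kl}(r\|\beta)\le r\log(r/\beta)$ for $r\ge\beta$.

- The demonstrations contribute $8\alpha mH_0\log\frac1{1-\beta}\le16\theta L$.
- The first states of the trials contribute at most $nr_1\log(S/T)\le\theta L$. Here we use $S/T=\nu/\log(1+\nu)\le1+\nu$, with $\nu=\alpha m/n$.
- The recordings and the deployment contribute at most $2(v+1)\bar r\ell\le2850\,cL$, by (2).
- Each remaining observation is a trial observation with $t\le\sigma$ and $h_t\ge2$. It contributes at most $\ell r_{h_t}$.

The first three items total less than $0.012L$. By (3), the last item totals at least $L/100$ in expectation.

Let $E_t$ be the event that $z_t$ belongs to a trial and the learner acts there. Each observation $t$ in the last item is preceded by an action at time $t-1<\sigma$, and $r_{h_t}=\rho\,r_{h_{t-1}}$. Consequently,
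$$
\mathbb E\sum_t\mathbf 1[E_t,\ t<\sigma]\,r_{h_t}\ge\frac L{100\,\ell\rho}.
$$
Restricting to $G_t$ loses at most $1/K$, while $\Psi\ge1/T\ge K^{-1/2}$. By (2), there is a universal $c'>0$ such that, for large $K$,
$$
Q:=\frac18\,\mathbb E\sum_t\mathbf 1[E_t,\ t<\sigma,\ G_t]\,r_{h_t}\ \ge\ c'\Psi.\tag{4}
$$

**Step 4 (Convert actions into unsafe trials).** In Variant 2, consider the events
$$
E_t\cap\{I\in\Lambda_{t-1},\ a_t\ne z_t(I)\}.
$$
They are disjoint, because a wrong trial action at time $t$ removes $I$ from $\Lambda_t$. Each implies $D\ge1$. By Lemma B.1, their probabilities sum to at least $Q$. Thus $\Pr[D\ge1]\ge c'\Psi$.

In Variant 1, one trial may contain several wrong actions, so we use the weighted count
$$
Y=\sum_t\mathbf 1[E_t]\Big(\mathbf 1[a_t=0,\ z_t(I)=1]+r_{h_t}\mathbf 1[a_t=1,\ z_t(I)=0]\Big).
$$
Lemma B.1 gives $\mathbb E[Y]\ge Q$.

Within a trial, the terms vanish before the first wrong action, and that action contributes at most $1$. Each later term is at most $z_t(I)+r_{h_t}$, which has mean $2r_{h_t}$ given $I$ and the past. By (2), the later terms contribute at most $4\bar r\le1$ in conditional expectation. Hence $\mathbb E[Y]\le2\,\mathbb E[D]$, and (4) gives $\mathbb E[D]\ge c'\Psi/2$.

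Taking $c=\min\{10^{-6},c'/2\}$ completes the proof. ∎

## C Proofs from the Infinite Class Section

### C.1 Proof of Theorem 5.1(a)

Act while all policies in $V$ agree, and stop otherwise. Since $\pi^\star\in V$, the risk is zero. The stopping rate is the probability that a fresh expert trajectory in $M$ contains a state of disagreement.

Among $m+1$ expert trajectories, call one *essential* if some policy disagrees with $\pi^\star$ on it but agrees with $\pi^\star$ on all the others. Choose one such policy and one state of disagreement for each essential trajectory. These form a star centered at $\pi^\star$, so at most $\mathfrak s$ trajectories are essential. By exchangeability, $\mathbb E[\alpha_M]\le\mathfrak s/(m+1)\le\alpha$. ∎

### C.2 Proof of Theorem 5.1(b)

Fix a star of finite size $k$. Put $\zeta=mH/k$, $\ \rho=(4n)^{1/(H-1)}$ and $r_h=\rho^{h-H}$. Thus $r_1=1/(4n)$ and $r_H=1$. Append a deployment as episode $n+1$. In each episode, independently *mark* step $h$ with probability $r_h$. The learner does not see the marks.

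In the *null instance*, the expert is $\pi^0$, and in both environments all states are independent and uniform on $\{x_1,\dots,x_k\}$. In the *planted instance*, $I$ is uniform on $[k]$, the expert is $\pi^I$, and $M$ is unchanged. Its test environment shows $x_I$ at marked steps and a uniform state at the others.

Couple the two runs by using the same training states, learner randomness, marks and unmarked states. Let the null run show $x_I$ at the first marked step it visits, and fresh uniform states at later marked steps. The null transcript then has the correct law and is independent of the marks.

Let $B$ be the event that $x_I$ occurs in the demonstrations, so $\Pr[B]\le\zeta$. Outside $B$, the two runs agree up to and including the decision at the first visited mark.

In the null run, let $F$ be the event that the first visited mark occurs during a trial. Let $F'\subseteq F$ be the event that the learner also acts there.

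**Step 1 (Acting at the first mark is rare).** On $F'$, an action other than $\pi^0(x_I)$ is wrong in the null run. Outside $B$, the action $\pi^0(x_I)$ is wrong in the planted run. Hence $\Pr[F']\le2\delta+\zeta$.

**Step 2 (Seeing a mark requires acting).** Condition on the null transcript, and let $h_1,h_2,\dots$ be the steps visited during its trials. The first mark falls on visit $t$ with probability
$$
f_t=r_{h_t}\prod_{u<t}(1-r_{h_u}).
$$
If $h_t\ge2$, the learner acted at visit $t-1$, and $f_t\le\rho f_{t-1}$. The visits with $h_t=1$ contribute at most $nr_1=1/4$. Summing and averaging gives $\Pr[F]\le1/4+\rho\Pr[F']$.

**Step 3 (A valid learner must see a mark).** In the null instance $M=N$, so the deployment follows $\pi^0$ for all $H$ steps with probability at least $1-\alpha-\epsilon$. Suppose this happens and neither $F$ nor $B$ occurs. Since $r_H=1$, the first visited mark lies in the deployment, and the planted deployment errs there. Soundness gives
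$$
\epsilon\ge1-\alpha-\epsilon-\Pr[F]-\zeta,
$$
so $\Pr[F]\ge3/4-\zeta$.

Combining the three steps,
$$
\tfrac12\le\rho(2\delta+\zeta)+\zeta\le2\rho(\delta+\zeta).
$$
Take $k=\mathfrak s$, or let $k\to\infty$ if $\mathfrak s=\infty$. ∎
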